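# Online Resource Allocation with Known Arrival Totals: A Threshold at Three Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation when the total arrival rate of each customer type is known, the timing of arrivals is arbitrary, and each resource follows one of $m$ candidate click-through models. Inventory balancing attains the competitive ratio $1-1/e$ without using the totals. We determine for which $m$ the totals allow a better ratio. With two candidates per resource they do: the optimal ratio lies between $0.64$ and $0.71$. With three or more it is exactly $1-1/e$. The impossibility holds even if the whole arrival sequence is announced in advance, every click probability is $0$ or $1$, and the three candidates are nested. We also give a learning algorithm that attains the optimal asymptotic ratio of each individual market.

## 1 Introduction

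An advertising platform can often forecast how many customers of each type it will see. It knows less about when they will come and what they will click on. Zhang, Qin and Chou (2024) model this with known arrival totals, unknown per-period arrival rates, and a finite set of candidate click models for each resource.

In their analysis, the number of candidates affects only the additive learning loss. We ask how it affects the competitive ratio. With one candidate, the totals determine an optimal allocation and the ratio is $1$. With unboundedly many, an adversary can hide an arbitrary arrival sequence inside the click models, and the ratio is $1-1/e$. *How much uncertainty about each resource makes a perfect traffic forecast useless in the worst case?* The answer is three candidates.

Section 1.1 states our contributions and Section 1.2 reviews earlier work. Section 2 gives the model, and Section 3 the algorithm and theorems. Section 4 evaluates the bounds and Section 5 concludes. Complete proofs are in the appendices.

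### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

A *market* $\mathcal M$ has $n$ resources, $L$ customer types and $T$ periods. Resource $i$ has revenue $r_i>0$ per click, capacity $c_i>0$, and a finite set $\Theta_i$ of models. A customer of type $j$ who is offered resource $i$ clicks with probability $f_{ij}(\theta_i^*)$. The functions $f_{ij}$ are known, and $\theta^*\in\prod_i\Theta_i$ is not.

The customer in period $t$ has type $j$ with probability $\mu_j^t$, independently across periods. Only the totals $\lambda_j=\sum_t\mu_j^t$ are known. We write $\rho_m$ for the best large-capacity competitive ratio over markets with $|\Theta_i|\le m$ for every $i$.

#### 1.1.2 Main Contributions

Our main result is
$$\rho_1=1,\qquad 0.64\le\rho_2<0.71,\qquad \rho_m=1-1/e\approx0.632\quad\text{for all }m\ge3 .$$

**Three Models Cancel the Forecast.** Classical hard instances for online matching stop the demand for each resource at a random stage. Encoding that stage directly takes one model per stage. The $m$-stage bound of Feng and Niazadeh (2022) then gives $1-(1-1/m)^m$, which is $19/27\approx0.704$ at $m=3$ and exceeds $1-1/e$ for every finite $m$. We reach $1-1/e$ with three models. In our construction, a resource's customers keep arriving but are taken by more valuable resources, which themselves form a hard instance.

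**Two Models Do Not.** Every market with two models per resource admits the ratio $0.64$. To our knowledge, this is the first guarantee above $1-1/e$ in this model with unknown click rates and arbitrary timing. We also show $\rho_2<0.71$, so two models are strictly harder than two batches of arrivals, where the ratio is $3/4$.

**An Algorithm That Is Optimal in Each Market.** The best asymptotic ratio of a given market is the value of a finite linear program. Our algorithm attains it from click feedback with additive loss $O(\sqrt T)$, where the constant depends on the market. The program has exponential size, so this result makes no claim of computational efficiency.

### 1.2 Literature Review

**Learning under Non-Stationary Arrivals.** Cheung et al. (2022) combine inventory balancing with learning and obtain $1-1/e$ up to sublinear regret. They show that this is tight without a forecast. Lyu and Cheung (2023) use advice on total demand volume to obtain sublinear regret when customers are homogeneous.

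The closest work is Zhang et al. (2024), whose model we use. Their switching algorithm has sublinear regret under stationary arrivals, and its stated general guarantee tends to $(e-1)/(2e-1)$ for large capacities. Their adversarial protocol alone has ratio $1-1/e$, and they refer to Cheung et al. for the tightness of that constant. We show that, once the totals are known, it is tight precisely when $m\ge3$.

**Online Resource Allocation.** The constant $1-1/e$ comes from online matching (Karp et al., 1990), AdWords (Mehta et al., 2007) and vertex-weighted matching (Aggarwal et al., 2011). Feng and Niazadeh (2022) find the optimal ratio for batched arrivals. The basic tree in our construction is a form of these nested hard instances, and we claim no novelty for it. The new step is the recursion that removes the need for many models.

Mahdian et al. (2007), Esfandiari et al. (2015) and Kumar et al. (2019) study forecasts that are unreliable or cover only part of the demand. Our forecast is exact, and the uncertainty belongs to the resources. Feng et al. (2026) ask whether a different restriction, interval neighborhoods, helps to beat $1-1/e$.

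**Minimax and Martingales.** Kesselheim et al. (2026) derive competitive guarantees, including $1-1/e$ for fractional matching, from the minimax theorem and martingale inequalities. We take the same general route, combined with dual fitting as in Buchbinder et al. (2007). The improvement beyond $1-1/e$ comes from two new inequalities, Lemmas B.2 and B.3.

## 2 Model

In each period, a policy observes the customer's type, offers at most one resource, and observes whether the customer clicks. Its revenue is
$$\mathrm{ALG}=\sum_i r_i\min\{c_i,\ \text{number of clicks on } i\}.$$
As in Cheung et al. (2022), an exhausted resource may still be offered but earns nothing. The adversary fixes $\theta^*$ and the rates $\mu_j^t$ in advance.

### 2.1 An Upper Bound on the Optimal Revenue

We use the standard fluid benchmark
$$\mathrm{OPT}(\theta)=\max_{s\ge0}\Big\{\sum_{i,j}r_i\lambda_jf_{ij}(\theta_i)s_{ij}\ :\ \sum_j\lambda_jf_{ij}(\theta_i)s_{ij}\le c_i\ \ \forall i,\quad \sum_is_{ij}\le1\ \ \forall j\Big\}.\tag{1}$$

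*Scaling* a market by $N$ multiplies its capacities, totals and horizon by $N$. Formally, $\rho_m$ is the supremum of all $\rho$ with the following property. For every market with integer capacities and totals and at most $m$ models per resource, the scaled markets admit policies with
$$\mathbb E[\mathrm{ALG}]\ge\rho\,\mathrm{OPT}(\theta^*)-o(N),$$
uniformly over $\theta^*$ and the arrival rates. We exclude markets in which OPT is identically zero.

### 2.2 Handling Non-Stationary Customer Arrivals

The *column* of type $j$ is the vector $(f_{ij}(\theta_i))_{i\in[n]}$. A few customers of type $j$ suffice to learn it. Timing therefore matters mainly through the order in which the columns are learned.

A *scenario* $\omega=(\theta,\pi)$ consists of a model for each resource and a permutation $\pi$ of the types. Its *history* $H_k(\omega)$ lists the types $\pi_1,\dots,\pi_k$ and their columns. A *plan* $s$ assigns to every nonempty history $H$ a vector $s(H)\ge0$ with $\sum_is_i(H)\le1$. This vector is the allocation of the last type in $H$. Define
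$$V(s,\omega)=\sum_ir_i\min\Big\{c_i,\ \sum_{k=1}^L\lambda_{\pi_k}f_{i\pi_k}(\theta_i)\,s_i(H_k(\omega))\Big\},$$
$$\rho(\mathcal M)=\max_s\ \min_{\omega:\ \mathrm{OPT}(\theta)>0}\ \frac{V(s,\omega)}{\mathrm{OPT}(\theta)}.\tag{2}$$
Problem (2) can be written as a finite linear program. Its value is at most $1$ and is unchanged by scaling.

## 3 Algorithm and Analysis

### 3.1 The Sample-then-Plan Algorithm

Let $\Delta$ be the smallest nonzero value of $|f_{ij}(\vartheta)-f_{ij}(\vartheta')|$ over all $i,j$ and $\vartheta,\vartheta'\in\Theta_i$, with $\Delta=1$ if there is none. Put $K=\lceil2\Delta^{-2}\ln(2nLT)\rceil$.

> **Algorithm 1: Sample-then-Plan**
>
> Compute an optimal plan $s$ for (2), and let $H$ be the empty history. Treat the arrivals of each type $j$ as follows.
>
> 1. **Sample.** Use the first $nK$ customers of type $j$ to offer each resource $K$ times.
> 2. **Settle.** When sampling ends, round each empirical click rate to the nearest value in $\{f_{ij}(\vartheta):\vartheta\in\Theta_i\}$. Append $j$ and this column to $H$. Set $s_{ij}=s_i(H)$ for all $i$, or $s_{ij}=0$ if no scenario has history $H$.
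> 3. **Allocate.** Offer each later customer of type $j$ resource $i$ with probability $s_{ij}$.

Arrivals of different types may be interleaved arbitrarily.

### 3.2 Performance Guarantees

**Theorem 3.1.** *We have $\rho_1=1$, $\;0.64\le\rho_2<0.71$, and $\rho_m=1-1/e$ for every $m\ge3$.*

This follows from the next three theorems. Write $r_{\max}=\max_ir_i$.

**Theorem 3.2.** *In every market, for all $\theta^*$ and all arrival rates, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\rho(\mathcal M)\,\mathrm{OPT}(\theta^*)-r_{\max}\big(\sqrt{nT}+\sqrt{LT}+nLK+1\big).$$
*Conversely, if the totals are integers, every policy has $\mathbb E[\mathrm{ALG}]\le\rho(\mathcal M)\,\mathrm{OPT}(\theta^*)$ for some arrival sequence and some $\theta^*$ with $\mathrm{OPT}(\theta^*)>0$.*

**Theorem 3.3.** *Every market has $\rho(\mathcal M)\ge1-1/e$. If $|\Theta_i|\le2$ for all $i$, then $\rho(\mathcal M)\ge0.64$.*

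For real $y>0$ and an integer $G\ge1$, let
$$U(y,G)=1-\frac{ye^{-y}}{1+(y-1+e^{-y})/G}.$$

**Theorem 3.4.** *For all $y$, $G$ and $\varepsilon>0$, there are a market with integer capacities and totals and a fixed order of its types such that the following hold.*

1. *Each resource has at most three models, and at most two if $G=1$. Its models are ordered entrywise.*
2. *At every scale, when the types arrive consecutively in this order, every policy has $\mathbb E[\mathrm{ALG}]\le(U(y,G)+\varepsilon)\,\mathrm{OPT}(\theta^*)$ for some $\theta^*$ with $\mathrm{OPT}(\theta^*)>0$. This holds even if the policy knows the order in advance and sees each customer's true column on arrival.*

*In addition, one may require either that all revenues equal $1$ or that all click probabilities lie in $\{0,1\}$.*

**Remark 3.5.** With two models, the dependence on $\Delta$ can be removed. Whenever the two candidate values of $f_{ij}$ differ by less than $\delta$, replace both by the smaller, and run Algorithm 1 for the rounded market. This lowers OPT by at most $r_{\max}\delta T$. The proof of Theorem 3.2 still applies, because altered entries have only one possible value and the true click rates dominate the rounded ones. For $T\ge nL$, taking $\delta=(nL/T)^{1/3}$ gives
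$$\mathbb E[\mathrm{ALG}]\ge0.64\,\mathrm{OPT}(\theta^*)-\tilde O\big(r_{\max}(nL)^{1/3}T^{2/3}\big).$$

### 3.3 Proof Sketch of Theorem 3.1

Theorem 3.2 shows that $\rho_m$ is the infimum of $\rho(\mathcal M)$ over markets with at most $m$ models per resource. For $m=1$, an optimal solution of (1) is a plan, so $\rho_1=1$. Theorem 3.3 gives the other lower bounds. Theorem 3.4 gives the upper bounds, since
$$U(0.7,1)=1-\frac1{e^{0.7}+1/0.7}<0.71,\qquad U(1,G)=1-\frac1{e+1/G}\ \xrightarrow[G\to\infty]{}\ 1-\frac1e .$$
We now describe the ideas behind Theorems 3.3 and 3.4.

**Three models.** Place resources at the leaves of a tree and customers at its nodes. A standard hard instance deletes random subtrees as the customers arrive from the root downward. We keep the customers of a deleted subtree and activate a new tree that values them more highly. A resource then needs only three models: inactive, active, and active with one extra customer type at the end.

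The difficulty is that the new trees could outweigh the old one, so that the last generation would dominate the revenue. Per unit of capacity, however, the customers that a tree must lose are worth slightly less than the customers it can take from another tree. At $y=1$, both quantities tend to $1/e$. The generations therefore do not grow, and the last one becomes negligible.

**Two models.** Against any prior on scenarios, the optimal plan has dual resource prices that form martingales. Doob's inequality turns them into a certificate for $1-1/e$. With two models, each click probability of a resource is known either from the start or from one stopping time, when the two models first disagree. Both kinds of advance knowledge bound the expected price of a future customer from below. We use these bounds to move dual value between scenarios, which yields a certificate for $0.64$.

## 4 Numerical Studies

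We ran no simulations. The table evaluates the three-model upper bound $U(1,G)$, rounded upward.

| Generations $G$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| $U(1,G)$ | 0.6893 | 0.6574 | 0.6452 | 0.6388 | 0.6335 |

Two generations already improve on the three-stage value $19/27$. Twenty give a three-model market that is harder than every two-model market.

## 5 Conclusion

Known arrival totals improve the worst-case ratio when each resource has at most two candidate click models, and give no improvement with three. We have not determined $\rho_2$ exactly, and we do not know a polynomial-time policy that beats $1-1/e$ with two models. Our hard markets use widely spread click rates or revenues. The case of equal revenues together with $0/1$ click rates remains open.

## A Appendix: LP Formulations

We use the minimax theorem in the following form (Sion, 1958). On a product of compact convex sets, $\max\min=\min\max$ for a continuous function that is concave in the maximizing variable and convex in the minimizing one.

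Fix a prior on scenarios and discard those of probability zero. Let $\mathcal F_k$ be generated by $H_k$, with $\mathcal F_0$ trivial. The position $t_j=\pi^{-1}(j)$ of type $j$ is a stopping time. Put $v_{ij}=r_if_{ij}(\theta_i)$. For random variables $\beta_i\in[0,1]$, define
$$\beta_i^k=\mathbb E[\beta_i\mid\mathcal F_k],\qquad\alpha_j=\max_iv_{ij}\big(1-\beta_i^{t_j}\big),\qquad J(\beta)=\mathbb E\Big[\sum_ir_ic_i\beta_i+\sum_j\lambda_j\alpha_j\Big].$$

**Lemma A.1.** *For every prior, $\max_s\mathbb E[V(s,\omega)]=\min_\beta J(\beta)$.*

*Proof.* Since $\min\{c,x\}=\min_{0\le\beta\le1}\big(c\beta+(1-\beta)x\big)$,
$$\mathbb E[V(s,\omega)]=\min_\beta\ \mathbb E\Big[\sum_ir_ic_i\beta_i+\sum_k\lambda_{\pi_k}\sum_is_i(H_k)\,v_{i\pi_k}(1-\beta_i)\Big].$$
The expectation is affine in each of $s$ and $\beta$, so we may exchange $\max_s$ and $\min_\beta$. In the $k$th term, every factor except $1-\beta_i$ is $\mathcal F_k$-measurable, so we may replace $\beta_i$ by $\beta_i^k$. Maximizing separately at each history gives $J(\beta)$. ∎

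**Lemma A.2.** *Suppose that for every prior and every $\beta$ there are random variables $\hat\alpha_j,\hat\beta_i\ge0$ with*
$$\mathbb E\hat\alpha_j\le\mathbb E\alpha_j,\qquad\mathbb E\hat\beta_i\le\mathbb E\beta_i,\qquad\hat\alpha_j+v_{ij}\hat\beta_i\ge\rho\,v_{ij}\qquad\text{for all }i,j.$$
*Then $\rho(\mathcal M)\ge\rho$.*

*Proof.* Let $s^*$ solve (1) in the realized scenario. Multiply the last inequality by $\lambda_js_{ij}^*$ and sum to obtain
$$\rho\,\mathrm{OPT}(\theta)\le\sum_j\lambda_j\hat\alpha_j+\sum_ir_ic_i\hat\beta_i .$$
Hence $\rho\,\mathbb E[\mathrm{OPT}]\le J(\beta)$ for every $\beta$. By Lemma A.1, $\max_s\mathbb E[V-\rho\,\mathrm{OPT}]\ge0$ for every prior. This expectation is concave in $s$ and linear in the prior. The minimax theorem therefore gives one plan with $V\ge\rho\,\mathrm{OPT}$ in all scenarios. ∎

## B Appendix: Technical Lemmas

Throughout, the probability space is finite and has a filtration $(\mathcal F_k)_{k=0}^L$ with $\mathcal F_0$ trivial.

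**Lemma B.1 (Doob).** *Let $M$ be the maximum of a $[0,1]$-valued martingale that starts at $b$. Then $\mathbb P(M\ge z)\le b/z$ for $z>0$. Consequently, for $0<z\le1$,*
$$\mathbb E(M-z)^+\le b\ln(1/z),\qquad\mathbb EM\le b\big(1+\ln(1/b)\big),\qquad\mathbb EM\le\tfrac12+b\ln2 .$$

The first consequence follows by integration. The other two follow from it at $z=b$ and $z=1/2$, with $0\ln(1/0)=0$. The same bounds hold conditionally after a stopping time.

The next lemma will be applied to the price of a customer type. Part (b) uses information received at any time. Part (c) is a separate bound for information available from the start.

**Lemma B.2.** *Let $\alpha\ge0$ be $\mathcal F_L$-measurable, and put $\ell=\ln(10/3)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\ell\,\mathbb E\alpha$ such that, for every real $v\ge0$ and every $k$,*

- *(a) $Z\ge0.7\alpha$;*
- *(b) $Z\ge\mathbb E[\min\{\alpha,v\}\mid\mathcal F_k]-0.3v$;*
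- *(c) $Z\ge0.7v-3\big(0.582v-\mathbb E\min\{\alpha,v\}\big)^+$.*

*Proof.* We use $1.2039<\ell<1.204$. For $x\ge0$, put
$$p_x^k=\mathbb P(\alpha>x\mid\mathcal F_k),\qquad p_x=p_x^0,\qquad p_x^*=\max_kp_x^k.$$
The function
$$g(v)=\mathbb E\min\{\alpha,v\}-0.582v=\int_0^v(p_x-0.582)\,dx$$
is concave, vanishes at $0$, and tends to $-\infty$. Let $v_0$ be its largest zero. Then $p_x\le0.582$ for $x\ge v_0$. Define
$$z_x=\begin{cases}1,&x<v_0,\\ \max\{0.3,\ 1-3(0.582-p_x)\},&x\ge v_0,\end{cases}\qquad Z=\int_0^\infty\big(\max\{z_x,p_x^*\}-0.3\big)\,dx .$$
The integrand is nonnegative and vanishes for large $x$.

Part (a) holds because $p_x^*=1$ for $x<\alpha$. Part (b) holds because $Z\ge\int_0^v(p_x^k-0.3)\,dx$. For (c), use $Z\ge\int_0^v(z_x-0.3)\,dx$. This integral equals $0.7v$ if $v\le v_0$, and is at least $0.7v+3g(v)$ if $v>v_0$.

It remains to bound $\mathbb EZ$. The range $x<v_0$ contributes
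$$0.7v_0\le0.582\,\ell\,v_0=\ell\int_0^{v_0}p_x\,dx.$$
For $x\ge v_0$, Lemma B.1 bounds the expected integrand by $z_x-0.3+p_x\ln(1/z_x)$. This is at most $\ell p_x$ provided that
$$z_x-0.3\le p_x\ln(z_x/0.3).\tag{3}$$
Inequality (3) is trivial if $z_x=0.3$. Otherwise $p_x=0.582-(1-z_x)/3$. The logarithmic mean
$$\Lambda(z)=\frac{z-0.3}{\ln(z/0.3)}=\int_0^1z^t\,0.3^{1-t}\,dt$$
is concave, with $\Lambda(1)=0.7/\ell<0.582$ and $\Lambda'(1)=(\ell-0.7)/\ell^2>1/3$. Its tangent at $1$ gives $\Lambda(z_x)\le p_x$, which is (3). Therefore $\mathbb EZ\le\ell\int_0^\infty p_x\,dx=\ell\,\mathbb E\alpha$. ∎

The next lemma will be applied to the price of a resource.

**Lemma B.3.** *Let $(\beta^k)$ be a $[0,1]$-valued martingale with $\beta^0=b$, and let $\tau\le L$ be a stopping time. Put*
$$M=\max_k\beta^k,\qquad M'=\max_{k\ge\tau}\beta^k,\qquad b'=3(b-0.418)^+,$$
$$Y=\max\big\{\min\{0.7M,b'\},\ \min\{0.7M',\beta^\tau\}\big\}.$$
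*Then $\hat\beta=(0.518M+0.4Y-0.158)^+$ satisfies $\mathbb E\hat\beta\le b$.*

*Proof.* We first show that
$$\mathbb EY\le0.95\,b+b'(1-b/0.7)\qquad\text{if }b\le0.58.\tag{4}$$
Write $\kappa=0.7$, so that $b'\le0.486<\kappa^2$ in this range. Let $Y'=\min\{\kappa M',\beta^\tau\}$. Condition on $\mathcal F_\tau$ and write $a=\beta^\tau$. We claim that
$$\mathbb E\big[\max\{b',Y'\}\mid\mathcal F_\tau\big]\le\kappa a\big(1+\ln(1/\kappa)\big)+b'(1-a/\kappa).\tag{5}$$

Suppose $a\le\kappa$. By Lemma B.1, the conditional probability that $Y'>x$ is at most
$$\phi(x)=\min\{1,\kappa a/x\}\,\mathbf 1\{x<a\}.$$
The left side of (5) is thus at most $b'+\int_0^\infty\phi-\int_0^{b'}\phi$. Now $\int_0^\infty\phi=\kappa a(1+\ln(1/\kappa))$, and $\int_0^{b'}\phi\ge\min\{b',\kappa a\}\ge ab'/\kappa$. This proves (5) in this case.

Suppose $a>\kappa$. Then $b'<\kappa a\le Y'\le\kappa M'$, so the left side of (5) is at most
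$$\kappa a\big(1+\ln(1/a)\big)=\kappa a\big(1+\ln(1/\kappa)\big)-\kappa a\ln(a/\kappa).$$
Since $\kappa a\ln(a/\kappa)\ge\kappa(a-\kappa)\ge b'(a/\kappa-1)$, inequality (5) holds again.

Take expectations in (5). Using $Y\le\max\{b',Y'\}$, $\mathbb E\beta^\tau=b$ and $\kappa(1+\ln(1/\kappa))<0.95$, we obtain (4). We now consider three ranges of $b$.

*Case 1: $b\le0.418$.* Here $b'=0$. By Lemma B.1, (4) and $\ln(0.518/0.158)<1.19$,
$$\mathbb E\hat\beta\le\mathbb E(0.518M-0.158)^++0.4\,\mathbb EY\le(0.518\cdot1.19+0.38)\,b\le b.$$

*Case 2: $0.418<b\le0.58$.* Since $M\ge b$, the expression inside the positive part is positive. Use (4), $\mathbb EM\le\frac12+b\ln2$ and $0.518\ln2<0.36$ to get
$$\mathbb E\hat\beta\le0.101+0.74\,b+\tfrac{12}7(b-0.418)(0.7-b).$$
With $x=b-0.418>0$, this gives
$$b-\mathbb E\hat\beta\ge\tfrac{12}7x^2-0.224x+0.00768.$$
The quadratic is positive, because $0.224^2<0.051<4\cdot\frac{12}7\cdot0.00768$.

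*Case 3: $b>0.58$.* Since $Y\le0.7M$,
$$\mathbb E\hat\beta\le0.798\big(\tfrac12+b\ln2\big)-0.158\le0.241+0.56\,b\le b.\qquad∎$$

## C Appendix: Omitted Proofs from Section 3

### C.1 Proof of Theorem 3.2

**The guarantee.** By Hoeffding's inequality, each entry is rounded incorrectly with probability at most $2e^{-K\Delta^2/2}\le1/(nLT)$. So with probability at least $1-1/T$, Algorithm 1 agrees with an ideal run that is given the correct column whenever it settles a type. Their expected revenues differ by at most $r_{\max}$.

Consider the ideal run and condition on the sequence of types. Let $N_j$ be the number of arrivals of type $j$. Let $\pi$ list the types in the order in which they are settled, followed by the unsettled types. Put $\omega=(\theta^*,\pi)$ and $s_{ij}=s_i(H_{t_j}(\omega))$. These quantities are fixed by the conditioning.

The number $X_i$ of clicks on resource $i$ in step 3 is a sum of independent Bernoulli variables, with mean
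$$\nu_i=\sum_j(N_j-nK)^+f_{ij}(\theta_i^*)\,s_{ij}.$$
Its variance is at most $\nu_i$, so $\mathbb E\min\{c_i,X_i\}\ge\min\{c_i,\nu_i\}-\sqrt{\nu_i}$. Also $\sum_i\sqrt{\nu_i}\le\sqrt{nT}$. Since $\sum_if_{ij}(\theta^*_i)s_{ij}\le1$,
$$\sum_ir_i\min\{c_i,\nu_i\}\ge V(s,\omega)-r_{\max}\sum_j\big(|N_j-\lambda_j|+nK\big).$$
Finally, $V(s,\omega)\ge\rho(\mathcal M)\,\mathrm{OPT}(\theta^*)$, and independence of the arrivals gives $\sum_j\mathbb E|N_j-\lambda_j|\le\sum_j\sqrt{\lambda_j}\le\sqrt{LT}$. Combining these bounds proves the guarantee.

**The converse.** Fix a policy. In scenario $(\theta,\pi)$, send $\lambda_{\pi_1}$ customers of type $\pi_1$, then $\lambda_{\pi_2}$ of type $\pi_2$, and so on. The distribution of the policy's actions through the $k$th group depends only on $H_k$. Let $s_i(H_k)$ be the expected fraction of that group offered resource $i$. This defines a plan, and Jensen's inequality gives
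$$\mathbb E[\mathrm{ALG}]\le V(s,\omega)\quad\text{in every scenario }\omega.\tag{6}$$
The converse now follows from (2). ∎

The argument for (6) also applies to a policy that sees each column on arrival. If we restrict to scenarios with one fixed $\pi$, it applies to a policy that knows $\pi$.

### C.2 Proof of Theorem 3.3

Fix a prior and $\beta$, and let $M_i=\max_k\beta_i^k$.

**Any number of models.** Take $\hat\alpha_j=\alpha_j$ and $\hat\beta_i=(M_i-1/e)^+$. Lemma B.1 gives $\mathbb E\hat\beta_i\le\mathbb E\beta_i$. Moreover,
$$\hat\alpha_j+v_{ij}\hat\beta_i\ge v_{ij}(1-M_i)+v_{ij}(M_i-1/e)=(1-1/e)\,v_{ij}.$$
Lemma A.2 gives $\rho(\mathcal M)\ge1-1/e$.

**Two models.** Call type $j$ *disputed* for resource $i$ if the models of $i$ disagree on $f_{ij}$. Let $\tau_i$ be the first position of a disputed type, or $L$ if there is none. This is a stopping time. The first disputed entry identifies $\theta_i$, so $v_{ij}$ is $\mathcal F_{\tau_i}$-measurable for every disputed $j$. This is the only place where we use $|\Theta_i|\le2$.

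Apply Lemma B.2 to $\alpha_j$ to obtain $Z_j$, and set
$$\hat\alpha_j=0.518\,\alpha_j+0.4\,Z_j.$$
Then $\mathbb E\hat\alpha_j\le(0.518+0.4\ell)\,\mathbb E\alpha_j\le\mathbb E\alpha_j$. Apply Lemma B.3 to $(\beta_i^k)$ and $\tau_i$ to obtain $M_i'$, $b_i'$, $Y_i$ and $\hat\beta_i$, with $\mathbb E\hat\beta_i\le\mathbb E\beta_i$.

Fix $i$ and $j$, and write $v=v_{ij}$ and $u=\beta_i^{t_j}$. We claim that
$$Z_j\ge v\,(0.7-Y_i).\tag{7}$$
The definition of $\alpha_j$ gives $\min\{\alpha_j,v\}\ge v(1-u)$. In particular, Lemma B.2(a) gives $Z_j\ge v(0.7-0.7u)$.

If $j$ is not disputed, then $v$ is constant and $\mathbb Eu=\beta_i^0$ by optional stopping. Lemma B.2(c) gives $Z_j\ge v(0.7-b_i')$. Since $u\le M_i$, the two bounds yield
$$Z_j\ge v\big(0.7-\min\{0.7M_i,b_i'\}\big).$$

If $j$ is disputed, then $t_j\ge\tau_i$. Hence $u\le M_i'$ and $\mathbb E[u\mid\mathcal F_{\tau_i}]=\beta_i^{\tau_i}$. On each atom of $\mathcal F_{\tau_i}$, both $v$ and $\tau_i$ are constant, so Lemma B.2(b) gives $Z_j\ge v(0.7-\beta_i^{\tau_i})$. Therefore
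$$Z_j\ge v\big(0.7-\min\{0.7M_i',\beta_i^{\tau_i}\}\big).$$

In both cases (7) follows. Consequently
$$\hat\alpha_j\ge v\big(0.518(1-M_i)+0.28-0.4Y_i\big)=v\big(0.64-(0.518M_i+0.4Y_i-0.158)\big)\ge v\,(0.64-\hat\beta_i).$$
Lemma A.2 gives $\rho(\mathcal M)\ge0.64$. ∎

### C.3 Proof of Theorem 3.4

We construct a market, a fixed order, a prior under which OPT is always positive, and prices $\beta$ with
$$J(\beta)\le(U(y,G)+\varepsilon)\,\mathbb E[\mathrm{OPT}].$$
By (6) and Lemma A.1, this suffices. All data will be rational. Both sides scale linearly with the capacities and totals, so denominators can be cleared at the end.

#### C.3.1 A random tree

Fix integers $d\ge2$ and $h\ge1$, and put $q=1-1/d$. In the complete $d$-ary tree of height $h$, each internal node independently *marks* one uniformly random child. A node is *dead* if it or an ancestor is marked, and *alive* otherwise. Exactly a fraction $q^k$ of the nodes at depth $k$ are alive.

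For an internal node $w$ at depth $k$, put
$$a_w=d^{-k-1},\qquad p_w=1-q^{h-k}\in[1/d,1].$$
Thus $p_w$ is the probability that a given leaf below $w$ is dead, given that $w$ is alive. The following sums over internal nodes do not depend on the marks:
$$S:=\sum_wa_wp_w=\frac1d\sum_{k=1}^h(1-q^k),\qquad D:=\sum_{w\text{ dead}}a_w=\frac1d\sum_{k=0}^{h-1}(1-q^k)=\frac hd-1+q^h,\tag{8}$$
$$\sum_{w\text{ alive}}a_wp_w=\frac1d\sum_{k=0}^{h-1}(q^k-q^h)=1-q^h-\frac hdq^h.\tag{9}$$
Comparing the two sums in (8) shows that $D\le S$. This inequality is what keeps the generations from growing.

#### C.3.2 The market

For now, all revenues equal $1$. We represent a group of customers by an interval whose length is their total mass.

A *block* is a copy of the tree together with an interval $I$ and a *floor* $\varphi>0$. Its *size* is $C=\varphi|I|/S$. Cut $I$ into consecutive subintervals $I_w$, one per internal node, in order of nondecreasing depth. Set
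$$|I_w|=|I|\,a_wp_w/S,\qquad v_w=\varphi/p_w,\qquad\text{so that}\qquad v_w|I_w|=Ca_w.\tag{10}$$
Each leaf is a resource of capacity $Cd^{-h}$, and has its own *private* customer type of mass $Cd^{-h}$. Its three models are as follows.

- **Model 0.** No customer clicks.
- **Model 1.** For each ancestor $w$ of the leaf, customers in $I_w$ click with probability $v_w$. No others click.
- **Model 2.** As in model 1, and the private type also clicks with probability $1$.

Generation $1$ consists of one block with $I=[0,1)$ and $\varphi=d^{-G}$. Every internal node $w$ of every block has a *successor*.

- In generation $g<G$, the successor is a block of generation $g+1$ with interval $I_w$ and floor $v_w$.
- In generation $G$, the successor is a single *terminal* resource of capacity $v_w|I_w|$. Under its model 0, no customer clicks. Under its model 1, only customers in $I_w$ click, with probability $v_w$.

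In generation $g$ we have $v_w\le d^{g-G}\le1$, so these are valid probabilities. The *public* types are the intervals $I_w$ of generation $G$. They arrive from left to right. All private types arrive afterward, in a fixed order.

#### C.3.3 The prior and the benchmark

Draw the marks independently in all blocks. The first block is *active*. The successor of a node $w$ is active exactly when the block of $w$ is active and $w$ is dead.

Leaves of inactive blocks and inactive terminal resources have model 0. In an active block, dead leaves have model 1 and alive leaves have model 2. Active terminal resources have model 1. Model 0 never occurs in the first block, so we delete it there. For $G=1$, every resource then has two models.

Let $C_g$ be the total size of the active blocks of generation $g$. By (10), the successor block at node $w$ of a block of size $C$ has size $Ca_w/S$. Hence $C_{g+1}=(D/S)\,C_g\le C_g$, and these numbers are deterministic. With $\Sigma=C_1+\dots+C_G$, we obtain
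$$C_G\le\Sigma/G.\tag{11}$$
The active terminal resources have total capacity $DC_G$.

The benchmark can fill every active resource, as follows.

- For each alive internal node $w$ of an active block, divide $I_w$ equally among the leaves below its marked child. By (10), each receives $Cd^{-h}$ expected clicks. This fills every dead leaf exactly once.
- Fill each alive leaf of an active block with its private type.
- Fill each active terminal resource with its own interval.

No customer is used twice, because the successor of an alive node is inactive, as is everything descending from that successor. Therefore
$$\mathrm{OPT}=\Sigma+DC_G.\tag{12}$$

#### C.3.4 The prices

Let $\beta_i=1$ if resource $i$ has model 2, and $\beta_i=0$ otherwise. Then $\sum_ic_i\beta_i=q^h\Sigma$. Every private type has $\alpha_j=0$, because a nonzero entry in its column reveals that its resource has model 2.

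**Claim.** *Let $w$ be an internal node of a block $B$, let $i$ be a leaf below $w$, and let $j\subseteq I_w$ be a public type. On the event $E$ that $B$ is active and $w$ is alive, $\beta_i^{t_j}=1-p_w$.*

*Proof.* Let $k$ be the depth of $w$. Let $\mathcal G$ be generated by all marks except those chosen by nodes of $B$ at depth $k$ or more. Then $\mathbb E[\beta_i\mid\mathcal G]=(1-p_w)\mathbf 1_E$.

The column of a public type depends only on which of the blocks and terminal resources covering that type are active. It depends on the marks of $B$ only if the type lies in an interval $I_{w'}$ of $B$, and then only through whether $w'$ is alive. For types arriving no later than $j$, such a node $w'$ has depth at most $k$. Its status is determined by marks chosen at depths less than $k$. Hence $\mathcal F_{t_j}\subseteq\mathcal G$.

The column of $j$ shows whether $B$ is active and whether the successor of $w$ is active. So $E\in\mathcal F_{t_j}$, and the tower property proves the claim. ∎

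A public type $j$ lies in nested intervals $I_{w_1}\supseteq\dots\supseteq I_{w_G}$, one from each generation. By construction, $v_{w_{g-1}}=p_{w_g}v_{w_g}\le v_{w_g}$ for $g\ge2$.

Suppose that some $w_g$ is alive, and take the first such $g$. Its block is active. The later blocks and the terminal resource covering $j$ are inactive. By the claim, each leaf below $w_g$ contributes $p_{w_g}v_{w_g}$ to the maximum defining $\alpha_j$. Leaves of earlier blocks contribute at most $v_{w_{g-1}}$, which is the same number. Hence $\alpha_j=p_{w_g}v_{w_g}$.

If every $w_g$ is dead, then the terminal resource is active and $\alpha_j=v_{w_G}$.

Summing over the types and using (8)–(10),
$$J(\beta)=q^h\Sigma+\Big(1-q^h-\frac hdq^h\Big)\Sigma+DC_G .$$
By (11) and (12),
$$\frac{J(\beta)}{\mathrm{OPT}}=1-\frac{(h/d)\,q^h\,\Sigma}{\Sigma+DC_G}\le1-\frac{(h/d)\,q^h}{1+D/G}.$$
Take $h=\lceil yd\rceil$ and let $d\to\infty$. The right side tends to $U(y,G)$. This proves the theorem with unit revenues.

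#### C.3.5 Click probabilities in $\{0,1\}$

Let $Q$ be the finite set of positive click probabilities in the market above, and fix $\eta>0$. There is a finite set $W$ of positive rationals whose product set satisfies $|QW|\le(1+\eta)|W|$. This is the standard Følner argument. The sets
$$W_N=\Big\{\prod_{x\in Q}x^{e_x}:\ e_x\in\{0,\dots,N-1\}\Big\}$$
satisfy $QW_N\subseteq W_{N+1}$ and $|W_N|\le N^{|Q|}$, so they cannot grow by a factor $1+\eta$ at every step.

Build a new market as follows.

- For each type $j$ and each $\xi\in W$, create a type $(j,\xi)$ of mass $\lambda_j/\xi$.
- For each resource $i$ and each $\zeta\in QW$, create a resource $(i,\zeta)$ with revenue $\zeta$, capacity $c_i/\zeta$ and model set $\Theta_i$.
- Under model $\vartheta$, type $(j,\xi)$ clicks on $(i,\zeta)$ with probability $1$ if $\zeta=\xi f_{ij}(\vartheta)$, and with probability $0$ otherwise.

Each original entry $f_{ij}$ takes at most one positive value, so the models remain ordered. Let the copies of each type arrive consecutively, in the original order. Under the prior, give every copy of resource $i$ the model $\theta_i$.

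Let $s^*$ solve (1) in the original market. Whenever $f_{ij}(\theta_i)>0$, send a fraction $s^*_{ij}$ of type $(j,\xi)$ to resource $(i,\xi f_{ij}(\theta_i))$. At most one copy of each type is sent to a given resource $(i,\zeta)$. Its load is therefore at most $\sum_j\lambda_jf_{ij}(\theta_i)s^*_{ij}/\zeta\le c_i/\zeta$. This feasible allocation earns $|W|\,\mathrm{OPT}$.

The column of $(j,\xi)$ determines the column of $j$ and is determined by it. Taking $\beta_{(i,\zeta)}=\beta_i$ therefore gives $\alpha_{(j,\xi)}=\xi\alpha_j$. The new value of $J$ is
$$|QW|\;\mathbb E\sum_ic_i\beta_i+|W|\;\mathbb E\sum_j\lambda_j\alpha_j\ \le\ (1+\eta)\,|W|\,J(\beta).$$
The ratio of $J$ to the expected benchmark grows by a factor of at most $1+\eta$. Choosing $\eta$ small completes the proof. ∎
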